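# The Cost of Holes in Global Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Some global constraints are easy to propagate on intervals but NP-hard once domains have holes. Bessiere *et al.* showed that if $q$ domains have holes, each consisting of at most $p$ intervals, then domain consistency costs $p^q$ times a polynomial. We ask whether $p$ belongs in this bound. For NValue, InterDistance and the extended global cardinality constraint EGcc, with domains listed explicitly, we show that $2^q$ times a polynomial suffices however many holes there are. The main case is EGcc. Here we also obtain time $2^m$ times a polynomial for $m$ values, where the best published fixed-parameter bound is doubly exponential. For EGcc, the base 2 is optimal in both parameters under the Strong Exponential Time Hypothesis. The method is a dynamic program with signs, in which infeasible tuples cancel. It applies to every constraint that has the matroid exchange property, is tractable on intervals, and involves only polynomially bounded numbers. In contrast, two EGcc constraints sharing their cardinality variables are $W[1]$-hard to propagate jointly in either parameter.

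## Introduction

Many propagation algorithms rely on domains being intervals. Unfortunately, a solver does not leave them so. Other constraints remove values from the middle of a domain, and some models have holes from the start. For instance, a course may be allowed to run with no students, with one class of 20 to 25, or with two such classes.

Bessiere *et al.* (2008) gave a general way to cope. If $q$ domains have holes, and each is a union of at most $p$ intervals, we can try all of the at most $p^q$ ways to choose the intervals. They illustrate this with four constraints: NValue, InterDistance, EGcc and a linear equation. Under this analysis, every new hole makes propagation more expensive.

In this paper, we ask whether the second and later holes in a domain really add to the exponential cost. For the first three constraints they do not: $p^q$ can be replaced by $2^q$. NValue and InterDistance need only familiar dynamic programs. EGcc needs a different technique, which gives our main result. It reduces the dependence on the number of values from doubly exponential (Gutin *et al.* 2012) to $2^m$, and this is optimal under the Strong Exponential Time Hypothesis.

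## Formal background

Each variable $X$ has a finite, non-empty domain $dom(X)$ of integers, listed explicitly. A *support* for a constraint is a satisfying assignment drawn from the domains. The constraint is *domain consistent* iff every value of every variable occurs in a support. We can enforce domain consistency by fixing each variable to each of its values in turn and testing for a support. Fixing a variable creates no holes, so it will be enough to give support tests.

A domain has a *hole* if it is not an interval of integers. A constraint is *tractable on intervals* if we can test for a support in polynomial time whenever all domains are intervals. This holds if bound consistency can be enforced in polynomial time.

We study the following constraints.

- $\mathrm{NValue}([X_1,\ldots,X_n],N)$ holds iff the $X_i$ take exactly $N$ distinct values.
- $\mathrm{InterDistance}([X_1,\ldots,X_n],\delta)$, where $\delta\ge1$, holds iff $|X_i-X_j|\ge\delta$ for all $i\ne j$.
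- $\mathrm{EGcc}([X_1,\ldots,X_n],[O_1,\ldots,O_m])$ holds iff $O_j=|\{i \mid X_i=j\}|$ for all $j$. The $X_i$ take values in $\{1,\ldots,m\}$, and we call the $O_j$ *cardinality variables*.

Finding a support for EGcc is a flow problem when the cardinality variables have interval domains, whatever the domains of the $X_i$ (Régin 1996). It is NP-hard in general (Quimper *et al.* 2004).

For a vector $x\in\mathbb Z^V$ and $S\subseteq V$, we write $x(S)=\sum_{j\in S}x_j$. A function $f$ on the subsets of $V$ is *submodular* iff $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S$ and $T$. Our submodular functions take integer values and have $f(\emptyset)=0$. We define

$$B(f)=\{x\in\mathbb Z^V \mid x(V)=f(V),\ \ x(S)\le f(S)\text{ for all }S\subseteq V\}.$$

## Parameterized complexity

The notation $O^*(\cdot)$ hides a factor polynomial in the input size, whose degree is independent of all parameters. A problem is *fixed-parameter tractable* in $k$ if it takes $O^*(g(k))$ time for some computable $g$. Problems that are $W[1]$-hard are believed not to be. An example is multicoloured clique: given a graph whose vertices are split into $t$ classes, find a clique with one vertex in each. This is $W[1]$-hard in $t$ (Fellows *et al.* 2009).

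For finer lower bounds we use the *Strong Exponential Time Hypothesis* (SETH). This says that for every $\epsilon>0$ there is a $c$ such that $c$-SAT on $u$ variables cannot be solved in $O^*((2-\epsilon)^u)$ time. Cygan *et al.* (2016) proved that SETH implies the same statement for hitting set with $u$ elements and sets of size at most $c$.

## An example

We begin with a case where it is easy to see why extra holes are harmless.

**Theorem 1** *Domain consistency on* $\mathrm{NValue}([X_1,\ldots,X_n],N)$ *can be enforced in $O^*(2^q)$ time, where $q$ is the number of $X_i$ whose domains have holes.*

**Proof:** Changing one variable changes the number of distinct values by at most one. The achievable numbers therefore form an interval, and we need only its ends. The upper end is the size of a maximum matching between variables and values. The lower end is the size of a smallest set of values meeting every domain.

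Let $Q$ be the set of $X_i$ with holes. We choose values in increasing order. A state $(v,A)$ records the last value chosen and the set $A\subseteq Q$ of variables whose domains have been met. We start in $(-\infty,\emptyset)$. From $(v,A)$ we may choose any $w>v$ in the union of the domains, provided no interval domain lies strictly between $v$ and $w$. This leads to $(w,A\cup\{X\in Q\mid w\in dom(X)\})$. We may stop in $(v,Q)$ if no interval domain lies wholly above $v$. A shortest path gives the lower end, and there are $O^*(2^q)$ states. $\Box$

This works because we can forget which value a variable with holes has taken. With EGcc, it appears that we cannot. The cardinality variables are linked by an inequality for every set of values, so the exact number chosen for one of them can affect all the others.

## Cancellation

We get around this by counting solutions. Fix a submodular function $f$ and a vector $x$ with $x(V)=f(V)$. A set $S$ is *violated* by $x$ iff $x(S)>f(S)$. Neither $\emptyset$ nor $V$ is violated. Ordinary inclusion-exclusion would detect feasibility by summing over all families of violated sets. Submodularity lets us restrict the sum to *chains*, that is, families totally ordered by inclusion.

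The following identity is a relative of the decomposition of polymatroids due to Derksen and Fink (2010). Its proof is an elementary version of Quillen's (1978) conical contraction of a partial order.

**Theorem 2** *Let $f$ be submodular, and let $x\in\mathbb Z^V$ satisfy $x(V)=f(V)$. Then*

$$\sum_{\mathcal C}(-1)^{|\mathcal C|}=\begin{cases}1&\text{if }x\in B(f),\\0&\text{otherwise,}\end{cases}$$

*where $\mathcal C$ ranges over all chains of sets violated by $x$, including the empty chain.*

**Proof:** If $x\in B(f)$, only the empty chain occurs. Otherwise, let $g(S)=f(S)-x(S)$, and let $M$ minimize $g$ over all subsets of $V$. Then $M$ is violated. As $g$ is submodular, every violated set $S$ satisfies

$$g(S\cup M)\le g(S)+g(M)-g(S\cap M)\le g(S)<0.$$

So $S\cup M$ is violated too.

Let $\mathcal F$ initially be the family of all violated sets. We delete from $\mathcal F$, one at a time, the sets that do not contain $M$. We show that this preserves the signed sum over the chains in $\mathcal F$.

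Choose $S$ maximal under inclusion among the members of $\mathcal F$ that do not contain $M$. The set $S\cup M$ differs from $S$, and it is still in $\mathcal F$ since we never delete a superset of $M$. Consider a chain in $\mathcal F$ that includes $S$. Its members up to $S$ are subsets of $S\cup M$. Its members strictly above $S$ contain $M$, by maximality, and so contain $S\cup M$. We can therefore add $S\cup M$ to the chain if it is absent, and remove it if it is present. This pairs off the chains that include $S$, and the two chains in a pair have opposite signs. Deleting $S$ thus leaves the sum unchanged.

At the end, $M$ belongs to $\mathcal F$ and is a subset of every member. Adding or removing $M$ now pairs off all remaining chains, so the sum is zero. $\Box$

For example, suppose the violated sets are $\{1\}$, $\{2\}$ and $\{1,2\}$. There are one empty chain, three chains with one set, and two chains with two sets. The sum is $1-3+2=0$.

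Chains are useful because all the sets in a chain can be checked with a single running total. The cancellation also happens separately for each vector $x$, so we may restrict the coordinates of $x$ to arbitrary lists.

**Theorem 3** *Let $f$ be a submodular function on $V=\{1,\ldots,k\}$, given as a table, with $f(V)=R\ge0$. Let $K_1,\ldots,K_k\subseteq\{0,\ldots,R\}$. The number of vectors in $B(f)\cap(K_1\times\cdots\times K_k)$ can be computed with $O(2^kk^2(R+1)^2)$ arithmetic operations. The counters used have $O(k\log(k(R+2)))$ bits.*

**Proof:** We give an acyclic automaton whose transitions have weights $+1$ and $-1$. A state is a triple $(S,\ell,s)$ with $S\subseteq V$, $0\le\ell\le k$ and $0\le s\le R$. Here $S$ is the set of coordinates assigned so far, and $s$ is their sum. The index $\ell$ is the last coordinate assigned, or 0 if we are at the start or have just marked a set. There are two kinds of transition.

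- *Assign.* For $j\notin S$ with $j>\ell$, and $a\in K_j$ with $s+a\le R$, go from $(S,\ell,s)$ to $(S\cup\{j\},j,s+a)$ with weight $+1$.
- *Mark.* If $\ell>0$ and $s>f(S)$, go from $(S,\ell,s)$ to $(S,0,s)$ with weight $-1$.

The initial state is $(\emptyset,0,0)$. The final states are $(V,\ell,R)$ with $\ell>0$. The weight of a path is the product of the weights of its transitions.

An accepting path assigns each coordinate once. It therefore defines a vector $x\in K_1\times\cdots\times K_k$ with $x(V)=R$. The sets it marks are distinct and violated by $x$, and they form a chain $\mathcal C$. Its weight is $(-1)^{|\mathcal C|}$.

Conversely, take such a vector $x$ and a chain $S_1\subset\cdots\subset S_r$ of sets that it violates. Exactly one accepting path gives rise to this pair. It assigns the elements of $S_1$ in increasing order, marks $S_1$, assigns those of $S_2\setminus S_1$ in increasing order, marks $S_2$, and so on. It ends by assigning the remaining elements of $V$ in increasing order. Each block is non-empty because neither $\emptyset$ nor $V$ is violated.

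By Theorem 2, the total weight of the accepting paths is the number we want. We compute it in one pass over the states in topological order. There are $2^k(k+1)(R+1)$ states, each with at most $k(R+1)+1$ outgoing transitions. At most $k!\,2^k(R+1)^k$ paths reach any state, which bounds the counters. $\Box$

## Cardinality constraints

We first take the number of values as the parameter. Bessiere *et al.* obtained $O^*(2^m)$ time on $m$ values for NValue, Disjoint and Uses. We can now add EGcc to this list.

**Theorem 4** *Domain consistency on* $\mathrm{EGcc}([X_1,\ldots,X_n],[O_1,\ldots,O_m])$ *can be enforced in $O^*(2^m)$ time. A single support test takes $O(2^mm^2n^2)$ arithmetic operations.*

**Proof:** Let $V=\{1,\ldots,m\}$, and let $f(S)$ be the number of $X_i$ whose domain meets $S$. This function is submodular and has $f(V)=n$. Its table can be computed in $O(2^mmn)$ time.

Every $x\in B(f)$ is non-negative, since $x_j=n-x(V\setminus\{j\})\ge0$. Given a non-negative vector $x$ with $x(V)=n$, make $x_j$ copies of each value $j$. By Hall's theorem, the copies can be matched to the variables iff $x(S)\le f(S)$ for all $S$. Hence $B(f)$ is exactly the set of occurrence vectors of assignments to the $X_i$.

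We apply Theorem 3 with $K_j=dom(O_j)\cap\{0,\ldots,n\}$. There is a support iff the count is positive. $\Box$

The algorithm also tells us how many occurrence vectors have a support. It can optimize over them as well. Suppose each $O_j$ has an arbitrary cost function $w_j$ with polynomially bounded integer values. If we add the accumulated cost to the state, we count the vectors of each total cost. We can thus minimize $\sum_j w_j(O_j)$ in $O^*(2^m)$ time, with no convexity assumption.

## Exchange constraints

We now turn to the smaller parameter $q$, and to a general class of constraints. Let $e_i$ be the $i$th unit vector. A finite set $B\subseteq\mathbb Z^V$ has the *exchange property* iff, whenever $x,y\in B$ and $x_i>y_i$, there is a $j$ with $x_j<y_j$ and $x-e_i+e_j\in B$. Such sets are also called M-convex.

We use three standard facts about non-empty finite sets $B\subseteq\mathbb Z^V$ (Edmonds 1970; Murota 2003; Fujishige 2005).

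1. $B$ has the exchange property iff $B=B(f)$ for a submodular $f$. In this case, $f(S)=\max\{x(S)\mid x\in B\}$. In particular, all members of $B$ have the same sum.
2. If $B$ has the exchange property and the coordinates in $S$ are ordered first, then the lexicographically largest member of $B$ maximizes $x(S)$.
3. Replacing several coordinates by their sum preserves the exchange property.

An *exchange constraint* is a constraint on non-negative integer variables whose satisfying tuples have the exchange property. The next theorem needs no description of such a constraint beyond its support test on intervals.

**Theorem 5** *Suppose an exchange constraint is tractable on intervals, and its satisfying tuples have sum $R$. Then domain consistency can be enforced in $2^q$ times a polynomial in $R$ and the input size, where $q$ is the number of domains with holes.*

**Proof:** Relax each domain to the interval between its minimum and maximum, and let $B$ be the set of supports after this relaxation. If $B$ is empty, we fail. Otherwise $B$ has the exchange property, because every coordinate of $x-e_i+e_j$ lies between the corresponding coordinates of $x$ and $y$.

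Let $Q$ index the variables with holes. Replace the other coordinates, if there are any, by one coordinate $*$ holding their sum. By Facts 3 and 1, the resulting set is $B(f)$ for a submodular $f$ on at most $q+1$ elements.

To compute $f(S)$, let $\hat S$ be the set of original variables that $S$ stands for. Then $f(S)=\max\{y(\hat S)\mid y\in B\}$. We go through the variables in $\hat S$, fixing each to the largest value that still extends to a member of $B$. By Fact 2, the values chosen add up to $f(S)$. This takes polynomially many support tests, all on intervals. We do it for each of the at most $2^{q+1}$ sets $S$.

For $j\in Q$, let $K_j$ be the original domain of the $j$th variable, restricted to $\{0,\ldots,R\}$. Let $K_*=\{0,\ldots,R\}$. The relaxation changed no domain outside $Q$. So the constraint has a support iff some vector of $B(f)$ has every coordinate in its list. Theorem 3 decides this. $\Box$

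**Theorem 6** *Domain consistency on* EGcc *can be enforced in $O^*(2^q)$ time, where $q$ is the number of cardinality variables whose domains have holes. The domains of the $X_i$ are arbitrary.*

**Proof:** For given domains of the $X_i$, regard the achievable occurrence vectors as a constraint on $O_1$ to $O_m$. By the proof of Theorem 4 and Fact 1, this is an exchange constraint with $R=n$. It is tractable on intervals by Régin's flow algorithm. Theorem 5 therefore gives a support test. We run it once for each value of each $X_i$ and each $O_j$. $\Box$

## Other examples

### Flows

Consider a directed graph with non-negative integer lower and upper bounds, $l$ and $u$, on its arcs. Each node $v$ has a variable $Y_v$. The constraint holds iff some integer flow within the bounds has net outflow $Y_v$ at every node $v$.

By Hoffman's circulation theorem, the satisfying tuples form the set $B(f)$ with $f(S)=u(\mathit{out}(S))-l(\mathit{in}(S))$. Here $\mathit{out}(S)$ and $\mathit{in}(S)$ are the arcs leaving and entering $S$. This function is submodular, and the support test on intervals is a flow problem. We shift the variables to make them non-negative and apply Theorem 5. If the arc bounds are polynomially bounded, domain consistency takes $O^*(2^q)$ time, where $q$ nodes have domains with holes.

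### Factors

In the general factor problem, each vertex of a graph has a list of integers. We seek a spanning subgraph in which every degree belongs to the corresponding list. Suppose the graph is bipartite with sides $U$ and $W$. Direct each edge from $U$ to $W$, with bounds 0 and 1. The net outflow is then the degree on $U$, and minus the degree on $W$.

Hence bipartite general factor takes $O^*(2^q)$ time, where $q$ counts the vertices on either side whose lists have holes. Gutin *et al.* (2012) proved fixed-parameter tractability in $|W|$ when all lists on $U$ are singletons. Their case therefore takes $O^*(2^{|W|})$ time.

### InterDistance

Domain consistency on InterDistance also takes $O^*(2^q)$ time. This is not an exchange constraint. We adapt instead Baptiste's (1999) decomposition for scheduling jobs of equal length.

Let $Q$ be the set of $q$ variables with holes. Number the others $X_1,\ldots,X_r$ so that their domains $[l_i,u_i]$ satisfy $u_1\le\cdots\le u_r$. Let $s<e$ range over the values in the domains together with $\pm\infty$. For $A\subseteq Q$, consider the variables in

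$$A\cup\{X_i\mid i\le j,\ s<l_i\le e\}.$$

Let $F(j,s,e,A)$ be true iff they can take values from their domains that lie in $[s+\delta,e-\delta]$ and are pairwise at least $\delta$ apart. There is a support iff $F(r,-\infty,\infty,Q)$ holds.

For $j=0$, the entry is true if $A$ is empty. Otherwise, we choose the variable that takes the smallest value. The entry is true iff $F(0,t,e,A\setminus\{X\})$ holds for some $X\in A$ and $t\in dom(X)\cap[s+\delta,e-\delta]$.

For $j>0$, the entry equals $F(j-1,s,e,A)$ unless $s<l_j\le e$. In that case, it is true iff there are $t\in[l_j,u_j]\cap[s+\delta,e-\delta]$ and $A'\subseteq A$ with

$$F(j-1,s,t,A')\ \wedge\ F(j-1,t,e,A\setminus A').$$

This condition is sufficient, as we can set $X_j=t$ and combine the two assignments. For necessity, take an assignment in which $t=X_j$ is as large as possible. Suppose it has $X_i>t$ for some $i<j$ with $l_i\le t$. Since $u_i\le u_j$, we could swap the values of $X_i$ and $X_j$, contradicting the choice of $t$. So the other interval variables lie below $t$ if $l_i\le t$, and above $t$ otherwise. We let $A'$ be the variables of $A$ below $t$.

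For fixed $j$, $s$, $e$ and $t$, the recurrence is a subset convolution. It can be evaluated for all $A$ at once with $O(2^qq^2)$ operations (Björklund *et al.* 2007). The whole table thus takes $O^*(2^q)$ time.

## Lower bounds

For EGcc, the remaining factor of $2^q$ is needed even with one hole per domain.

**Theorem 7** *Assume SETH. For no $\epsilon>0$ can we test* EGcc *for a support in $O^*((2-\epsilon)^q)$ or $O^*((2-\epsilon)^m)$ time. This holds even if one cardinality variable has an interval domain and all the others have two values.*

**Proof:** Take a hitting set instance with non-empty sets $S_1,\ldots,S_h\subseteq\{1,\ldots,u\}$, where $h\ge2$, and size bound $t\le u$. We use the values 1 to $u+1$. For each $S_i$, we introduce a variable with domain $S_i$. For each $j\le u$, we introduce $h$ filler variables with domain $\{j,u+1\}$. This gives $n=h(u+1)$ variables. We set $dom(O_j)=\{0,h\}$ for $j\le u$, and $dom(O_{u+1})=[n-th,n]$.

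Given a support, let $H=\{j\le u\mid O_j=h\}$. Then $H$ meets every $S_i$. Also $O_{u+1}=n-|H|h$, so $|H|\le t$.

Conversely, let $H$ be a hitting set of size at most $t$. Give the variable for each $S_i$ a value in $H\cap S_i$. Use fillers to bring each $j\in H$ up to $h$ occurrences, and set all other fillers to $u+1$. This is a support.

As $q=u$ and $m=u+1$, either running time would contradict the result of Cygan *et al.* $\Box$

We might hope to remove $p$ for every constraint that is tractable on intervals. However, this fails even for small numbers. Consider two EGcc constraints that share their cardinality variables. When these have interval domains, a joint support is a flow from the first set of variables, through the values, to the second (Beldiceanu, Katriel and Thiel 2005). With holes, the problem is much harder. The reduction uses the familiar device of coding vertices by numbers whose sums can be decoded.

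**Theorem 8** *Testing* $\mathrm{EGcc}([X_1,\ldots,X_n],[O_1,\ldots,O_m])\wedge\mathrm{EGcc}([Y_1,\ldots,Y_n],[O_1,\ldots,O_m])$ *for a support is $W[1]$-hard in $m$, and hence in the number of cardinality variables with holes.*

**Proof:** We reduce from multicoloured clique with vertices $1,\ldots,\nu$ and classes $C_1,\ldots,C_t$, where $t\ge3$. Code the vertex $a$ by $c(a)=a+2t\nu a^2$, and let $H=c(\nu)$. A sum of at most $t$ codes determines both the sum of the vertices and the sum of their squares. This has two consequences.

- If $c(a_1)+\cdots+c(a_{t-1})=(t-1)c(a)$, then $\sum_i(a_i-a)^2=0$, so every $a_i$ equals $a$.
- The sum $c(a)+c(b)$ determines the pair $\{a,b\}$.

We introduce one value for each of the following cardinality variables:

$$\begin{aligned}
A_{ij}&\in\{c(a)\mid a\in C_i\} &&(i\ne j),\\
B_{ij}&\in\{H-c(a)\mid a\in C_i\} &&(i\ne j),\\
U_i&\in\{(t-1)(H-c(a))\mid a\in C_i\},\\
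E_{ij}&\in\{c(a)+c(b)\mid a\in C_i,\ b\in C_j,\ ab\text{ an edge}\} &&(i<j).
\end{aligned}$$

We impose two systems of equations. The first is

$$U_i+\sum_{j\ne i}A_{ij}=(t-1)H,\qquad E_{ij}+B_{ij}+B_{ji}=2H.$$

The second is

$$A_{ij}+B_{ij}=H,\qquad \sum_iU_i+\sum_{i<j}E_{ij}=t(t-1)H.$$

Each cardinality variable occurs exactly once in each system. We can therefore express a system by one EGcc constraint. For an equation with right hand side $s$, we introduce $s$ variables whose domain is the set of values in that equation. Both constraints have $n=2t(t-1)H$ such variables, which is polynomial, and $m=O(t^2)$.

In a solution, the equation for $U_i$ forces all the $A_{ij}$ to code the same vertex $a_i\in C_i$. Then $B_{ij}=H-c(a_i)$, so $E_{ij}=c(a_i)+c(a_j)$ and $a_ia_j$ is an edge. Conversely, a multicoloured clique gives values satisfying the first three families of equations. The last equation follows by adding up the first system and subtracting the equations $A_{ij}+B_{ij}=H$. $\Box$

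This leaves the fourth example of Bessiere *et al.*, the linear equation $X_1+\cdots+X_q=R$. On non-negative variables it is an exchange constraint. With numbers in binary and arbitrary domains, it is the list version of $q$-SUM, which is known to be $W[1]$-hard in $q$ (Downey and Fellows 1995; Abboud, Lewi and Williams 2014). So $p$ cannot be dropped there, and the polynomial in $R$ in Theorem 5 cannot be replaced by one in $\log R$, unless $FPT=W[1]$.

## Other related work

The closest result is that of Gutin *et al.* (2012), who proved that EGcc is fixed-parameter tractable in the number of values. They reduce an instance to a collection of acyclic instances, with a doubly exponential bound on their number, and solve each by dynamic programming. Theorem 4 avoids this enumeration. They also prove $W[1]$-hardness for a different extension, in which the vertices on the large side have lists of length two.

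Samer and Szeider (2008) studied EGcc in terms of the tree-width of the value graph. Cornuéjols (1988) showed that general factor is polynomial when no list skips two consecutive integers. That result restricts the width of the holes and allows them in any number of domains, so it is incomparable with Theorem 6. Gaspers and Szeider (2011) took the total number of holes as a parameter. They gave a kernel for the at-most form of NValue, and showed that EGcc has no polynomial kernel unless $NP\subseteq coNP/poly$. Their parameter can be arbitrarily larger than $q$.

Signed decompositions of polytopes go back to the Brianchon–Gram relation. Derksen and Fink (2010) used one indexed by chains to study valuations of polymatroids. Naiman and Wynn (1997) developed a general theory of shortened inclusion-exclusion formulas. Theorem 2 belongs to this tradition. Our contribution is to evaluate the sum over all chains and all listed vectors together, and to use it for propagation.

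## Conclusions

We have asked whether the number of holes in a domain affects the exponential cost of propagation. For NValue, InterDistance and EGcc, $O^*(2^q)$ time suffices when $q$ domains have holes, however many holes each one has. The same is true for every exchange constraint that is tractable on intervals and has polynomially bounded numbers. For EGcc, this gives bounds of $O^*(2^q)$ and $O^*(2^m)$, and under SETH neither base can be lowered. For two EGcc constraints with shared cardinalities, and for a linear equation with large numbers, no bound of the form $O^*(g(q))$ is possible unless $FPT=W[1]$.

These results suggest that branching on intervals is best kept for domains with few holes, with cancellation taking over as domains fragment. We have not tested this experimentally. Our automaton uses exponential space and negative weights, which leaves two questions. Can EGcc be propagated in $O^*(2^q)$ time and polynomial space? And is there a CNF decomposition of size $O^*(2^{O(m)})$ on which unit propagation achieves domain consistency?
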